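# WEIGHTED $L_p$-SCALARIZATION WITH VARYING EXPONENT AND DAVENPORT–SCHINZEL SEQUENCES OF ORDER FOUR

Claude

*Autonomous unpublished manuscript*

We study how many times the solution of a weighted $L_p$-scalarization can change when the goals and scaling factors are fixed and $p$ runs through $[1,\infty)$. For $n$ alternatives and five criteria the maximum is $\Theta(n2^{\alpha(n)})$, where $\alpha$ is the inverse Ackermann function. The lower bound also holds for more than five criteria. To obtain it, we prove that the lower envelope of $n$ polynomials of degree four, or of $n$ parabolic arcs, can have $\Omega(n2^{\alpha(n)})$ pieces, which is best possible. The same lower bound holds for ellipses, answering a question of Agarwal and Sharir.

*Keywords:* multicriteria optimization, scalarization, $L_p$-norm, compromise solution, lower envelope, Davenport–Schinzel sequence

*AMS Subject Classification:* 90C29, 90C31, 52C45

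## 1. INTRODUCTION

A common way to solve a problem with criteria $f_1,\dots,f_m$ on a set $X$ is to choose goals $g_i$, scaling factors $w_i>0$ and an exponent $p\ge1$, and to minimize

$$G_p(\boldsymbol x)=\left(\sum_{i=1}^m\bigl(w_i|g_i-f_i(\boldsymbol x)|\bigr)^p\right)^{1/p}\quad\text{subject to }\boldsymbol x\in X. \tag{1}$$

The minimizers are called compromise solutions [12]. Šipošová [10] asked how the pre-set parameters affect the outcome and examined the scaling factors for a fixed exponent. We fix the goals and the scaling factors and vary the exponent.

For convex problems with two criteria and goals equal to the individual maxima, the compromise solution moves monotonically with $p$, see [4]. With more criteria, an alternative may be chosen, abandoned and chosen again. Small sets that contain an approximate solution for every $p$ are studied in [5]. Our question is how often the exact solution can change when $X$ consists of $n$ alternatives.

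This is a question about the pointwise minimum, or lower envelope, of $n$ functions of $p$. Davenport and Schinzel [3] met such envelopes for solutions of a linear differential equation. They observed that if any two of $n$ continuous functions agree at no more than $s$ points, the number of pieces of the envelope is bounded by a purely combinatorial quantity $\lambda_s(n)$. Hart and Sharir [6] proved that $\lambda_3(n)=\Theta(n\alpha(n))$, and Agarwal, Sharir and Shor [2] proved that $\lambda_4(n)=\Theta(n2^{\alpha(n)})$.

It is a separate matter whether these bounds are attained by functions with a fixed number of parameters. Wiernik and Sharir [11] attained the order $n\alpha(n)$ with line segments. Shor simplified their construction and obtained the same lower bound for polynomials of degree four, see [1, 9]. To our knowledge, no envelope of algebraic functions of bounded degree was known to exceed this order. Agarwal and Sharir [1] ask for a natural geometric realization of sequences of higher order, and in particular whether the envelope of $n$ conic sections can have $\Omega(n2^{\alpha(n)})$ breakpoints.

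We solve the realization problem for order four and apply the solution to (1). Section 2 contains the definitions and the upper bound. In Section 3 we show that quartic polynomials and parabolic arcs attain the order $n2^{\alpha(n)}$ (Proposition 3). In Section 4 we deduce that, for five criteria and $n$ alternatives, the largest possible number of changes of the compromise solution is $\Theta(n2^{\alpha(n)})$ (Proposition 6). There we also settle the cases of two and three criteria and answer the question on conic sections. The exact order for four criteria, and for six or more, remains open and is discussed in the last section.

## 2. SCALARIZATION AND LOWER ENVELOPES

Consider a finite indexed family of functions from an interval $T$ to $\mathbb R\cup\{+\infty\}$. Its *lower envelope* is the pointwise minimum. A function *wins* at a point if it is strictly smaller there than all the other functions. The *number of switches* of the family is the largest $r$ for which there are points $t_0<\dots<t_r$ in $T$, each having a winner, such that consecutive winners are distinct.

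Let $S_m(n)$ be the largest number of switches of the family $p\mapsto G_p(\boldsymbol x)$, $\boldsymbol x\in X$, on $[1,\infty)$. The maximum is taken over all problems with $m\ge2$ criteria and $|X|=n$, all goals and all positive scaling factors.

A *Davenport–Schinzel sequence of order $s$* is a sequence with no two adjacent terms equal and with no alternating subsequence $a,b,a,b,\dots$ of length $s+2$, where $a\ne b$. The largest length of such a sequence on $n$ symbols is $\lambda_s(n)$. The Ackermann hierarchy and its inverse are defined by

$$A_1(j)=2j,\qquad A_k(1)=2,\qquad A_k(j)=A_{k-1}(A_k(j-1))\quad(k,j\ge2),$$

$$\alpha(n)=\min\{k:\ A_k(k)\ge n\}.$$

Thus $A_2(j)=2^j$, $A_k(2)=4$ and $A_k(j+1)\ge2A_k(j)$. We use the following results of [3], [6], [2] and [8]:

$$\begin{gathered}\lambda_1(n)=n,\qquad \lambda_2(n)=2n-1,\qquad \lambda_3(n)=\Theta(n\alpha(n)),\\ \lambda_4(n)=\Theta(n2^{\alpha(n)}),\qquad \lambda_5(n)=\Theta(n\alpha(n)2^{\alpha(n)}).\end{gathered} \tag{2}$$

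The upper bound for $S_m(n)$ is an application of Laguerre's classical rule of signs. We include the argument.

**Proposition 1.** For $m\ge2$ we have $S_m(n)\le\lambda_{m-1}(n)-1$.

*Proof.* Take two alternatives, each of which wins for some exponent. Let $\boldsymbol d,\boldsymbol d'\in[0,\infty)^m$ be their vectors of weighted deviations $w_i|g_i-f_i|$, and put

$$\nu(t)=\#\{i:\ d_i>t\}-\#\{i:\ d_i'>t\}.$$

Then

$$\sum_i d_i^p-\sum_i (d_i')^p=p\int_0^\infty t^{p-1}\nu(t)\,dt. \tag{3}$$

The step function $\nu$ is integer-valued, vanishes for negative and for large $t$, and has total variation at most $2m$. It is not identically zero on $(0,\infty)$. Every run of one sign contributes at least $2$ to the variation. Hence there are $c\le m-1$ positive points dividing $(0,\infty)$ into intervals on which $\nu$ is alternately non-negative and non-positive.

Suppose that (3) vanishes at distinct exponents $p_0,\dots,p_c$. Choose a non-trivial linear combination $P$ of $t^{p_0-1},\dots,t^{p_c-1}$ that vanishes at the $c$ dividing points. By Descartes' rule for real exponents, these zeros are simple and $P$ has no other positive zero. So $P\nu$ has constant sign and a non-zero integral, whereas (3) says that the integral is zero.

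Thus (3) has at most $m-1$ zeros, and no sequence of winners contains an alternation of length $m+1$. □

## 3. LOWER ENVELOPES OF QUARTICS AND PARABOLIC ARCS

We treat two classes of functions together. Throughout this section, *admissible* refers to one of the following classes, fixed in advance:

- polynomials of degree four with positive leading coefficient;
- *parabolic arcs*, that is, polynomials of degree at most two restricted to a compact interval and set equal to $+\infty$ outside it.

Each class is preserved by adding a polynomial of degree at most two. An admissible function exceeds any given quadratic polynomial outside a bounded set.

The combinatorial scheme below is the double induction of Agarwal, Sharir and Shor [2], in essentially the form given by Nivasch [7]. The use of small affine copies to realize such an induction goes back to the constructions for segments [9, 11].

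The difficulty at order four is that every occurrence of a function on the envelope has to be doubled, although the function has only a few coefficients. We handle this by strengthening the induction hypothesis. Near each occurrence, a whole group of functions will approximate an arbitrarily prescribed family of even parabolas, with the same second derivatives at every occurrence. The functions to be added next then differ from each other only by linear functions. Substituting $x^2$ for $x$ doubles their occurrences and turns them into even parabolas again.

A *frame* is a triple $\omega=(c,\rho,\ell)$, where $c\in\mathbb R$, $\rho\ne0$, and $\ell$ is a polynomial of degree at most one. We identify it with the map

$$(x,y)\mapsto(c+\rho x,\ \rho^2y+\ell(x)).$$

These maps form a group. The frame $\omega$ sends the graph of $h$ to the graph of the function $\omega h$ given by

$$(\omega h)(c+\rho x)=\rho^2h(x)+\ell(x).$$

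Frames preserve inequalities between functions, admissibility, and the coefficient of $x^2$ in a polynomial of degree at most two. The *window* of $\omega$ is the interval $I_\omega=c+\rho[-2,2]$.

A *pattern* of length $r\ge0$ is a list $q=(q_1,\dots,q_r)$ of polynomials

$$q_i(x)=a_i+b_ix^2,\qquad b_1<\dots<b_r.$$

A *barrier* for $q$ is a polynomial $Q(x)=a+bx^2$ with $b>b_i$ for all $i$. The constant terms $a_i$ and $a$ are unrestricted.

Let $\varepsilon>0$. A *$(q,Q,\varepsilon)$-configuration* consists of a finite indexed family of polynomials or parabolic arcs, with lower envelope $E$, and a finite set of *blocks*. A block is a frame $\omega$ together with $r$ distinct functions $h_{\omega,1},\dots,h_{\omega,r}$ of the family, called its *members*. The windows of the blocks must be pairwise disjoint, and every block $\omega$ must satisfy three conditions.

**(C1)** $|\omega^{-1}h_{\omega,i}-q_i|<\varepsilon$ on $[-2,2]$ for $1\le i\le r$.

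**(C2)** Every function of the family that is not a member of $\omega$ is strictly greater than $E$ on $I_\omega$.

**(C3)** $\omega Q>E$ on the window of every other block.

The configuration has *multiplicity* $\mu$ if every function is a member of exactly $\mu$ blocks.

The image of a configuration under a frame $\Omega$, with functions $\Omega h$ and blocks $\Omega\omega$, is again a configuration.

Configurations are also *stable*: with the frames fixed, the conditions survive any change of the functions that is uniformly small enough on the windows. Indeed, by (C1) and (C2), the restriction of $E$ to a window is the minimum of the members, which are finite and continuous there. The other functions are lower semicontinuous. So each of the finitely many strict inequalities holds with a positive margin on a compact interval.

Define numbers $B(k,r)$ by

$$B(0,r)=B(k,0)=1,\qquad B(k,r)=2J\,B(k-1,J)\ \text{ with }J=B(k,r-1)\quad(k,r\ge1). \tag{4}$$

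**Proposition 2.** Let $k,r\ge0$. For every pattern $q$ of length $r$, every barrier $Q$ for $q$ and every $\varepsilon>0$, there is a $(q,Q,\varepsilon)$-configuration of admissible functions with multiplicity $2^k$ and $B(k,r)$ blocks.

*Proof.* We use induction on $k$ and, for fixed $k$, on $r$.

If $r=0$, take the empty family and one block. If $k=0$, take one block with the identity frame. Its members are the quartics $q_i+\varepsilon x^4/32$, or the restrictions of the $q_i$ to $[-2,2]$. In these cases (C1) holds and (C2), (C3) are vacuous.

Let $k,r\ge1$. We may assume that $b_r=0$. To see this, associate with $\omega=(c,\rho,\ell)$ and $\kappa\in\mathbb R$ the frame

$$\omega'=\bigl(c,\ \rho,\ \ell(x)+\kappa(c^2+2c\rho x)\bigr).$$

Then $\omega'(h+\kappa x^2)=\omega h+\kappa x^2$ for every $h$. Hence adding $\kappa x^2$ to the functions, the pattern and the barrier takes configurations to configurations. From now on, $q_r=a_r$ is constant and $Q=a+bx^2$ with $b>0$.

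*Step 1: adding a line to each block.* The constant $Q'=\min\{a,a_r\}$ is a barrier for $q'=(q_1,\dots,q_{r-1})$. By induction on $r$, there is a $(q',Q',\varepsilon)$-configuration of multiplicity $2^k$. Let $\mathcal H$ be its family of admissible functions and let $\omega_1,\dots,\omega_J$ be its blocks, where $J=B(k,r-1)$.

For each $j$, add the linear function $L_j=\omega_jq_r$ to the family and make it the last member of the block $\omega_j$. Condition (C1) clearly holds for $L_j$. We have

$$L_j\ge\omega_jQ'\qquad\text{and}\qquad\omega_jQ\ge\omega_jQ',$$

and adding functions can only lower the envelope. Therefore the old conditions (C2) and (C3) imply that the result is a $(q,Q,\varepsilon)$-configuration. By stability, we may perturb the lines so that their slopes are distinct. Call this configuration $\mathcal C$ and write

$$L_j(u)=\gamma_j+\beta_ju,\qquad \beta_1<\dots<\beta_J,$$

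renumbering the blocks if necessary.

*Step 2: joining two mirror copies.* For a small $\eta>0$ and $\sigma\in\{-1,1\}$, consider the frames $\varphi_\sigma=(\sigma,\sigma\eta,0)$ and the even polynomials

$$P_j(x)=\eta^2\gamma_j+\tfrac12\eta\beta_j(x^2-1).$$

For both signs $\sigma$,

$$(\varphi_\sigma^{-1}P_j)(u)=\eta^{-2}P_j(\sigma+\sigma\eta u)=L_j(u)+\tfrac12\eta\beta_ju^2. \tag{5}$$

Let $\mathcal D$ consist of the functions $P_1,\dots,P_J$ and $\varphi_\sigma h$, where $h\in\mathcal H$ and $\sigma=\pm1$. Give it the $2J$ blocks $\varphi_\sigma\omega_j$. The members of $\varphi_\sigma\omega_j$ are the images under $\varphi_\sigma$ of the first $r-1$ members of $\omega_j$, followed by $P_j$. Thus each $P_j$ belongs to two blocks, and each $\varphi_\sigma h$ belongs to $2^k$ blocks.

The following four statements hold once $\eta$ is small enough.

(i) For each $\sigma$, the functions $P_j$ and $\varphi_\sigma h$, with the blocks $\varphi_\sigma\omega_j$, form a $(q,Q,\varepsilon)$-configuration. This follows from (5) and the stability of $\mathcal C$.

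(ii) The windows of the blocks $\varphi_\sigma\omega_j$ lie within distance $1/2$ of $\sigma$.

(iii) For all $j$ we have $P_j<b/2$ on $[-2,2]$ and $\eta\beta_j/2<b/8$.

(iv) If $\psi$ is one of the functions $\varphi_\sigma h$ or $\varphi_\sigma\omega_jQ$, then

$$\psi(x)\ge\tfrac b2(x-\sigma)^2\qquad\text{whenever }|x-\sigma|\ge1.$$

To verify (iv), note that $\omega_jQ$ is a quadratic polynomial with leading coefficient $b$. So there is a $U>0$ such that all $h\in\mathcal H$ and all $\omega_jQ$ are at least $bu^2/2$ for $|u|\ge U$. It suffices to take $\eta\le1/U$.

Fix such an $\eta$. By (ii), the windows of $\mathcal D$ are disjoint and lie in $[-2,2]$. By (ii)–(iv), a function $\psi$ belonging to the sign $\sigma$ satisfies $\psi\ge b/2>P_1$ on every window belonging to the sign $-\sigma$. Together with (i), this shows that $\mathcal D$ is a $(q,Q,\varepsilon)$-configuration.

Put $Q^*(x)=bx^2/8$. The list $P=(P_1,\dots,P_J)$ is a pattern, and $Q^*$ is a barrier for it by (iii). If $|x|\ge2$, then $|x-\sigma|\ge|x|/2\ge1$. Hence (iv) gives

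$$\varphi_\sigma h\ge Q^*\quad\text{and}\quad\varphi_\sigma\omega_jQ\ge Q^*\qquad\text{outside }[-2,2]. \tag{6}$$

Finally, use stability to choose $\varepsilon^*>0$ such that $\mathcal D$ remains a $(q,Q,\varepsilon)$-configuration whenever each $P_j$ is replaced by an admissible function differing from it by less than $\varepsilon^*$ on $[-2,2]$.

*Step 3: substitution.* The data $P$, $Q^*$ and $\varepsilon^*$ are now fixed. By induction on $k$, there is a $(P,Q^*,\varepsilon^*)$-configuration $\mathcal C^*$ of admissible functions with multiplicity $2^{k-1}$ and $B(k-1,J)$ blocks. Let $E^*$ be its envelope.

For each block $\Omega$ of $\mathcal C^*$, replace every $P_j$ in $\mathcal D$ by $\Omega^{-1}h_{\Omega,j}$ and then apply $\Omega$. By (C1) for $\mathcal C^*$ and the choice of $\varepsilon^*$, this gives a $(q,Q,\varepsilon)$-configuration $\mathcal D_\Omega$. Its windows lie in $I_\Omega$. Its functions are the members of $\Omega$ and the new functions $\Omega\varphi_\sigma h$.

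Take the functions of $\mathcal C^*$ together with all the new functions, and let $E$ be their envelope. As blocks, take the blocks of all the $\mathcal D_\Omega$. The windows are disjoint and (C1) holds. The envelope $E$ is at most $E^*$ and at most the envelope of each $\mathcal D_\Omega$. We check (C2) and (C3) on a window $I$ of $\mathcal D_\Omega$.

- For the functions and blocks of $\mathcal D_\Omega$, the required inequalities hold because $\mathcal D_\Omega$ is a configuration.
- A function of $\mathcal C^*$ that is not a member of $\Omega$ exceeds $E^*$ on $I\subset I_\Omega$, by (C2) for $\mathcal C^*$.
- Let $\Omega'\ne\Omega$, and let $\psi$ be a new function $\Omega'\varphi_\sigma h$ or a transformed barrier $\Omega'\varphi_\sigma\omega_jQ$. Since $I$ is disjoint from $I_{\Omega'}$, (6) and (C3) for $\mathcal C^*$ give $\psi\ge\Omega'Q^*>E^*$ on $I$.

We have therefore obtained a $(q,Q,\varepsilon)$-configuration of admissible functions. A function of $\mathcal C^*$ belongs to two blocks in each of $2^{k-1}$ configurations $\mathcal D_\Omega$, and a new function belongs to $2^k$ blocks. So the multiplicity is $2^k$. The number of blocks is $2J\,B(k-1,J)=B(k,r)$. □

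It remains to choose a pattern and to count.

**Proposition 3.** The largest number of switches of $n$ polynomials of degree at most four is $\Theta(n2^{\alpha(n)})$. The same holds for $n$ parabolic arcs. In both cases it is at least $n2^{\alpha(n)}/16$ whenever $\alpha(n)\ge9$.

*Proof.* Two polynomials of degree at most four cannot win alternately at six points. If two parabolic arcs did so, the middle four points would lie in both domains, and a quadratic polynomial would change sign three times. The upper bounds thus follow from (2).

For the lower bounds, apply Proposition 2 with

$$q_1=0,\qquad q_2=x^2-1,\qquad Q=2x^2,\qquad\varepsilon=\tfrac12.$$

Let $n_k$ be the number of functions obtained. Counting memberships gives $2^kn_k=2B(k,2)$. By (C1) and (C2), the first member of a block wins at both ends of its window, and the second member wins at the centre. So the family has at least $2B(k,2)=2^kn_k$ switches.

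To estimate $n_k$, put $H_k(r)=2rB(k,r)$. We claim that

$$4H_k(r)\le A_{k+2}(4r)\qquad(k\ge0,\ r\ge1). \tag{7}$$

For $k=0$ this reads $8r\le2^{4r}$. Let $k\ge1$ and assume (7) for $k-1$. By (4),

$$4B(k,r)=4H_{k-1}(B(k,r-1))\le A_{k+1}(4B(k,r-1)).$$

Since $4B(k,0)=A_{k+2}(2)$, induction on $r$ gives $4B(k,r)\le A_{k+2}(r+2)$. Using $2r\le2^r$, we obtain

$$4H_k(r)\le2^rA_{k+2}(r+2)\le A_{k+2}(2r+2)\le A_{k+2}(4r).$$

This proves (7). In particular, $n_k\le A_{k+2}(8)$.

Now let $\alpha(n)\ge9$ and $k=\alpha(n)-3$. Then $n_k\le A_{k+2}(k+2)<n$. Take the images of our family under the frames $(c,\eta,0)$, where $c=1,\dots,\lfloor n/n_k\rfloor$. As $\eta\to0$, the windows of copy $c$ shrink to the point $c$, and the envelope of that copy tends to zero uniformly on them. Each function of the original family is at least $u^2$ for large $|u|$. So for small $\eta$, the functions of all other copies are at least $1/4$ on these windows.

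Consequently all the switches counted above survive in the union of the copies. Their number is at least

$$\lfloor n/n_k\rfloor\,2^kn_k\ge2^{k-1}n=n2^{\alpha(n)}/16.$$

To have exactly $n$ functions, add upward translates of one of them. □

## 4. COMPROMISE SOLUTIONS AND THE CHOICE OF EXPONENT

Switches are witnessed by finitely many strict inequalities. They can therefore be transferred to any family that locally imitates polynomials.

**Proposition 4.** Let $u_0,\dots,u_s$ be $s$ times continuously differentiable on an open interval $T$, with a non-zero Wronskian at some $t^*\in T$. If $n$ polynomials of degree at most $s$ have $r$ switches, then some $n$ linear combinations of $u_0,\dots,u_s$ have at least $r$ switches on $T$.

*Proof.* By the assumption on the Wronskian, there are linear combinations $e_0,\dots,e_s$ with

$$e_i(t)=(t-t^*)^i+o(|t-t^*|^s).$$

For a polynomial $h(x)=\sum_ic_ix^i$ put $h_\rho=\sum_ic_i\rho^{-i}e_i$. Then $h_\rho(t^*+\rho x)\to h(x)$ for every $x$ as $\rho\downarrow0$. Let $x_0<\dots<x_r$ witness the switches of the polynomials. For small $\rho$, the points $t^*+\rho x_l$ lie in $T$ and have the corresponding winners. □

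In particular, every homogeneous linear differential equation of order five with constant real coefficients has $n$ solutions with $\Omega(n2^{\alpha(n)})$ switches. When the characteristic roots are real, a non-zero solution has at most four zeros, so this order is exact. This determines the order of growth in the original problem of Davenport and Schinzel [3] for equations of order five.

We now return to (1).

**Proposition 5.** Let $m\ge2$, and suppose that $n$ polynomials of degree at most $m-1$ have $r$ switches. Prescribe any goals, any positive scaling factors and any non-empty open interval $T\subset[1,\infty)$. Then there are a problem with $m$ criteria and $n$ alternatives, and exponents $p_0<\dots<p_r$ in $T$, such that the compromise solutions at these exponents are unique and consecutive ones are distinct.

Two further alternatives can be added, without changing these solutions, so that each goal is the maximum of its criterion. In both versions, the criterion vectors of these solutions remain the unique minimizers over the convex hull of all criterion vectors.

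*Proof.* The functions $p\mapsto i^{\,p-1}$, $1\le i\le m$, have a non-zero Wronskian, since it is a positive multiple of the Vandermonde determinant of $\log1,\dots,\log m$. By Proposition 4, there are vectors $\boldsymbol v^1,\dots,\boldsymbol v^n\in\mathbb R^m$ such that the functions

$$V_j(p)=\sum_{i=1}^m v_i^j\,i^{\,p-1}$$

have $r$ switches witnessed by some $p_0<\dots<p_r$ in $T$.

For a small $\tau>0$, let $\boldsymbol d^j=(1,2,\dots,m)+\tau\boldsymbol v^j$. Give alternative $j$ the criterion values $g_i-d_i^j/w_i$, so that $\boldsymbol d^j$ is its vector of weighted deviations. Minimizing (1) amounts to minimizing the convex function $\Phi_p(\boldsymbol d)=\sum_i|d_i|^p$.

Let $p$ be one of $p_0,\dots,p_r$, and let $V_j$ win at $p$. For $l\ne j$, as $\tau\to0$,

$$\nabla\Phi_p(\boldsymbol d^j)\cdot(\boldsymbol d^l-\boldsymbol d^j)=\tau p\,\bigl(V_l(p)-V_j(p)+o(1)\bigr). \tag{8}$$

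For small $\tau$, all these finitely many expressions are positive. By convexity, $\boldsymbol d^j$ is then the unique minimizer of $\Phi_p$ over the convex hull of $\boldsymbol d^1,\dots,\boldsymbol d^n$.

For the second version, add two alternatives with deviation vectors $(M,0,\dots,0)$ and $(0,M,0,\dots,0)$, defining their criterion values in the same way. Every goal is now attained and none is exceeded. Choose $M>\sum_i i^{\,p_r}$. If $\boldsymbol d^l$ is one of the two new vectors, the left-hand side of (8) has a positive limit as $\tau\to0$. Hence the same argument applies. □

Combining the preceding propositions gives our main result on scalarization.

**Proposition 6.** The largest number of changes of the compromise solution among $n$ alternatives, as $p$ runs through $[1,\infty)$, satisfies

$$S_2(n)=n-1,\qquad S_3(n)=2n-2,\qquad S_5(n)=\Theta\bigl(n2^{\alpha(n)}\bigr).$$

For every $m\ge5$ we have $S_m(n)=\Omega(n2^{\alpha(n)})$. This lower bound holds with any prescribed positive scaling factors, with goals equal to the individual maxima, and with $p$ restricted to any prescribed non-empty open subinterval of $[1,\infty)$.

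*Proof.* The upper bounds follow from Proposition 1 and (2).

Among the lines $j^2-2jx$, $1\le j\le n$, the $j$th wins at $x=j$, which gives $n-1$ switches. Among the parabolas $j^2-2jx^2$, the $j$th wins at $x=\pm\sqrt j$, which gives $2n-2$ switches. Proposition 5 now yields the values of $S_2(n)$ and $S_3(n)$.

For $m\ge5$, apply the second version of Proposition 5 to $n-2$ quartics from Proposition 3. Since $\alpha(n-2)\ge\alpha(n)-1$ for large $n$, the lower bound follows. □

We finish with the question from [1] on conic sections.

**Example.** There are $n$ ellipses, arbitrarily close to the unit circle, whose lower envelope has $\Omega(n2^{\alpha(n)})$ breakpoints.

*Details.* The trigonometric polynomials of degree at most two are the solutions of $u^{(5)}+5u'''+4u'=0$. By Propositions 3 and 4, some $n$ of them have $\Omega(n2^{\alpha(n)})$ switches on $(\pi,2\pi)$. Write them as $R_j(\cos\theta,\sin\theta)$, where $R_j$ is a polynomial of degree at most two in two variables.

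For small $\tau>0$, the curve $x^2+y^2+\tau R_j(x,y)=1$ is an ellipse close to the unit circle. For fixed $\theta\in(\pi,2\pi)$, its lower point with abscissa $x=\cos\theta$ has ordinate

$$\sin\theta+\frac{\tau R_j(\cos\theta,\sin\theta)}{2|\sin\theta|}+O(\tau^2).$$

So for small $\tau$, the lowest ellipse at each of the finitely many witnessing abscissas corresponds to the winning trigonometric polynomial. As $\cos\theta$ increases on $(\pi,2\pi)$, all the switches are preserved.

## 5. CONCLUDING REMARKS

The last assertion of Proposition 5 shows that convexity does not prevent the behaviour described here. With five linear criteria on a polytope with $n$ vertices, the path of compromise solutions can make $\Omega(n2^{\alpha(n)})$ successive visits to vertices. These are worst-case examples, in which the competing alternatives have very close criterion values.

We have not determined the order of $S_m(n)$ for $m=4$ or for $m\ge6$. Propositions 1, 5 and 6 give

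$$2n-2\le S_4(n)=O(n\alpha(n)),\qquad S_6(n)=\Omega(n2^{\alpha(n)}),\qquad S_6(n)=O(n\alpha(n)2^{\alpha(n)}).$$

For fixed $m\ge7$, Proposition 1 and [7, 8] give the upper bound $n2^{(1+o(1))\alpha(n)^t/t!}$ with $t=\lfloor(m-3)/2\rfloor$.

Our induction does not extend directly to these higher orders. For patterns of degree $d$, prescribing the leading coefficients reduces the differences of the added functions to degree $d-1$, and joining two mirror copies raises this degree to $2(d-1)$. The induction closes because $2(d-1)=d$ when $d=2$. Whether polynomials of some fixed degree can have envelopes with more than $n2^{O(\alpha(n))}$ pieces remains open.

## REFERENCES

[1] P. K. Agarwal and M. Sharir: Davenport–Schinzel sequences and their geometric applications. In: Handbook of Computational Geometry (J.-R. Sack and J. Urrutia, eds.), North-Holland, Amsterdam 2000, pp. 1–47.

[2] P. K. Agarwal, M. Sharir, and P. Shor: Sharp upper and lower bounds on the length of general Davenport–Schinzel sequences. J. Combin. Theory Ser. A *52* (1989), 228–274.

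[3] H. Davenport and A. Schinzel: A combinatorial problem connected with differential equations. Amer. J. Math. *87* (1965), 684–694.

[4] M. Freimer and P. L. Yu: Some new results on compromise solutions for group decision problems. Management Sci. *22* (1976), 688–693.

[5] S. Gupta, J. Moondra, and M. Singh: Provably small portfolios for multiobjective optimization with application to subsidized facility location. Preprint, arXiv:2510.20555, 2025.

[6] S. Hart and M. Sharir: Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. Combinatorica *6* (1986), 151–177.

[7] G. Nivasch: Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. J. ACM *57* (2010), 3, Article 17.

[8] S. Pettie: Sharp bounds on Davenport–Schinzel sequences of every order. J. ACM *62* (2015), 5, Article 36.

[9] M. Sharir and P. K. Agarwal: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press, Cambridge 1995.

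[10] A. Šipošová: Weighted scalarization related to $L_p$-metric and Pareto optimality. Kybernetika *44* (2008), 5, 731–740.

[11] A. Wiernik and M. Sharir: Planar realizations of nonlinear Davenport–Schinzel sequences by segments. Discrete Comput. Geom. *3* (1988), 15–47.

[12] P. L. Yu: A class of solutions for group decision problems. Management Sci. *19* (1973), 936–946.
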